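# The Price of the Representation Floor in Hybrid-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order federated learning favors clients that can backpropagate. This leaves an error floor $G$ in the gradient norm, caused by the data it underrepresents. We determine the cost of going below that floor. Suppose the first-order clients are free to use, while the others return exact losses and top-segment gradients. Let $T=L\Delta/\epsilon^2$ be the iteration count of gradient descent, and let $d^{\mathrm{ZO}}$ be the size of the bottom segment. For large $T$, a target $\epsilon$ at most a small constant times $G$, and a top segment of dimension at least $\mathrm{poly}(T)\log(2+d^{\mathrm{ZO}})$, the minimax number of forward passes is
$$(1+d^{\mathrm{ZO}})\,T\,\exp\!\Big(-\Theta\big(1+\tfrac{\epsilon}{G}\sqrt{\log T}\big)\Big).$$
The upper bound is deterministic, and the lower bound covers all randomized algorithms. Under the same conditions, the case $d^{\mathrm{ZO}}=0$ gives the oracle complexity of finding stationary points of smooth $G$-Lipschitz functions. In high dimension, gradient descent is optimal on this class exactly when $G/\epsilon=\Omega(\sqrt{\log T})$. Below that threshold it can be accelerated by an unbounded factor, but never by a power of $T$.

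## 1 Introduction

In hybrid-order federated learning, a device with little memory trains the top of a model by backpropagation and the bottom by finite differences. Chen et al. (2026) introduced HO-FL, in which each client chooses its own boundary between the two segments. Their convergence bound has two terms. One grows with the zeroth-order (ZO) dimension of the sampled clients. The other is a representation bias that appears when sampling favors first-order (FO) clients. As sampling concentrates on $n$ of the $N$ clients, this bias approaches the order of $G^2=\zeta^2(N/n-1)$, where $\zeta$ measures data heterogeneity.

That bound concerns one algorithm, and it does not say how hard the floor is to remove. The FO clients supply the gradient to within $G$ at every point. One might therefore hope to reach accuracy $G/C$ with a number of corrections that depends only on $C$. The standard lower bound of Carmon et al. (2020) does not exclude this. Their hard function with $k$ links has gradients of size $\epsilon\sqrt k$, so with gradients bounded by $G$ it gives only $\Omega(\min\{T,G^2/\epsilon^2\})$. The corresponding upper bound is $O(T)$.

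This raises the following question: *if the first-order clients cost nothing, how many forward passes must the other clients perform to bring the gradient below the floor?*

We show that neither known bound is the answer in general. Our contributions are as follows.

- **The cost of crossing the floor.** With exact replies, a high-dimensional top segment and $\epsilon\le G/C$ for an absolute constant $C$, we determine the complexity up to constants in the subpolynomial factor (Theorem 4.3). No forward pass is needed when $\epsilon>2G$, while $(1+d^{\mathrm{ZO}})T^{1-o(1)}$ are needed when $\epsilon=G/C$.
- **A speedup from loss values.** We give a recursive extrapolation method that replaces gradient steps by single loss comparisons. It saves a factor $\exp(\Omega(\epsilon\sqrt{\log T}/G))$ in every dimension. In the federated setting it assumes that the FO clients' objective can be minimized over a ball.
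- **A long chain with bounded gradients.** We construct a smooth hard function whose Lipschitz constant is a fixed multiple of $\epsilon$ and whose chain has length $T^{1-o(1)}$. This also settles the centralized problem for smooth Lipschitz functions when $G\ge C\epsilon$ and the dimension is large (Corollary 4.4).

## 2 Related Work

**Lower bounds for stationary points.** Carmon et al. (2020) proved that gradient descent is optimal without a gradient bound, and Arjevani et al. (2023) treated stochastic oracles. We borrow their chains, random rotation, radial compression and gating by tail norms. The distributed lower bound of Patel et al. (2022) has a minimum between a heterogeneity term and a smoothness term, which parallels the gap above. Function values are known to help in one dimension (Chewi et al., 2023), whereas our speedup is dimension-free. Kornowski (2026) gives tight bounds for Goldstein stationarity, a different criterion for nonsmooth functions.

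**Zeroth-order and partially informed optimization.** Xia and Yuan (2026) and Zhang et al. (2026) study ZO lower bounds in which the dimension multiplies an accuracy term. We claim no novelty for that factor by itself. Shyam and Bullins (2026) study the error floor of biased derivative oracles. Chayti et al. (2026) and Dorn (2026) also split an objective into a known part and an unknown residual. Here the only structure assumed of the residual, beyond smoothness, is a bound on its gradient.

**Metric geometry.** The threshold $\sqrt{\log T}$ is the Euclidean distortion of a binary tree of depth $T$ (Bourgain, 1986). Our upper bound adapts the parallelogram argument behind that theorem and behind Markov convexity (Lee et al., 2009). Our lower bound uses the regularization of Lasry and Lions (1986).

## 3 Hybrid-Order Optimization with Free First-Order Clients

**Problem formulation.** We seek $w$ with $\|\nabla f(w)\|\le\epsilon$, where $f=\frac1N\sum_{i=1}^Nf_i$ and $w=(w^{\mathrm{ZO}},w^{\mathrm{FO}})\in\mathbb R^{d^{\mathrm{ZO}}}\times\mathbb R^{d^{\mathrm{FO}}}$. A set $\mathcal P$ of $n$ clients, with $1\le n\le N/2$, is first-order. The server knows their functions completely and may compute with them without limit. Write $F=\frac1n\sum_{i\in\mathcal P}f_i$.

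**Probes.** A *probe* at $w$ returns $f_i(w)$ and $\nabla_{w^{\mathrm{FO}}}f_i(w)$ for every $i\notin\mathcal P$. It costs each such client one forward pass and one backward pass through the top segment. Replies are exact, and internal activations are not part of them.

**A gradient step.** Using $1+d^{\mathrm{ZO}}$ probes, finite differences estimate $\nabla f(w)$ to within $\epsilon/4$. If the estimate has norm at most $3\epsilon/4$, then $w$ is $\epsilon$-stationary. Otherwise a step of length $\epsilon/(2L)$ against the estimate lowers an $L$-smooth $f$ by at least $\epsilon^2/(8L)$. Algorithm 1 uses these two quantities as its units of length and loss.

**Extrapolation.** After making progress, the algorithm tries to repeat its whole displacement in one jump. It is more willing to accept a lossy jump when that progress was expensive. The number $e$ records the loss incurred, and $\gamma$ records the cost.

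---

**Algorithm 1:** $\mathrm{Descend}(k,w)$, with parameters $\alpha,b>0$.

If $k=0$, estimate the gradient. If the estimate is small, halt all calls and output $w$. Otherwise take a gradient step to $w^+$ and return $(w^+,0,1)$.

If $k\ge1$, let $D=2^{k-1}$ and proceed as follows.

1. Set $(w_1,e_1,\gamma_1)\leftarrow\mathrm{Descend}(k-1,w)$.
2. Let $y$ minimize $F$ on the ball with center $2w_1-w$ and radius $b\gamma_1D$.
3. If $f(w_1)-f(y)\ge D(1-e_1/4-\gamma_1/64)$, return $\big(y,\;e_1+\gamma_1/32,\;(1+\alpha)\gamma_1/2\big)$.
4. Otherwise set $(w_2,e_2,\gamma_2)\leftarrow\mathrm{Descend}(k-1,w_1)$ and return $\big(w_2,\;(e_1+e_2)/2,\;(1+\alpha)(\gamma_1+\gamma_2)/2\big)$.

---

Step 2 uses only the FO clients. Step 3 uses two probes, whatever the dimension.

## 4 Complexity Analysis

### 4.1 Theoretical Assumptions

**Assumption 4.1 (Regularity).** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

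**Assumption 4.2 (Heterogeneity).** For all $w$, $\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2$.

These are the objective assumptions of HO-FL with zero affine coefficient. By Cauchy–Schwarz, the residual $f-F$ is Lipschitz with constant
$$G:=\zeta\sqrt{N/n-1},$$
which we call the *representation floor*. Put $T=L\Delta/\epsilon^2$. Let $\mathsf Q$ be the least number of probes with which a randomized algorithm, knowing all parameters, finds an $\epsilon$-stationary point of every such instance with probability at least $2/3$.

### 4.2 The Minimax Rate

**Theorem 4.3 (Price of the floor).** There are absolute constants $c,C>0$ such that the following holds under Assumptions 4.1–4.2 whenever $T\ge C$.

1. If $\epsilon>2G$, then $\mathsf Q=0$.
2. If $\epsilon\le2G$, a deterministic algorithm achieves
$$\mathsf Q\le C(1+d^{\mathrm{ZO}})\,T\exp\!\big(-c\,\tfrac{\epsilon}{G}\sqrt{\log T}\big).$$
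3. If $\epsilon\le G/C$ and $d^{\mathrm{FO}}\ge T^C\log(2+d^{\mathrm{ZO}})$, then
$$\mathsf Q\ge c\,(1+d^{\mathrm{ZO}})\,T\exp\!\big(-C\,\tfrac{\epsilon}{G}\sqrt{\log T}\big).$$

Parts 1 and 2 are proved in Appendix A, and part 3 in Appendix B. In the regime of part 3, no sampling rule, aggregation rule or amount of work on the FO clients improves polynomially on finite-difference gradient descent.

**Theoretical generality.** The upper bound uses only that $f$ is smooth and $f-F$ is Lipschitz. If $F=0$, Step 2 can simply take the center of the ball. The hard instances also have $F=0$. Setting $d^{\mathrm{ZO}}=0$ therefore gives a centralized result.

**Corollary 4.4 (Smooth Lipschitz optimization).** Consider $L$-smooth, $G$-Lipschitz functions with gap at most $\Delta$, accessed through exact values and gradients. If $T\ge C$, $G\ge C\epsilon$ and the dimension is at least $T^C$, the randomized query complexity of finding an $\epsilon$-stationary point is
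$$T\exp\!\Big(-\Theta\big(1+\tfrac{\epsilon}{G}\sqrt{\log T}\big)\Big).$$
In particular, it is $\Theta(T)$ if and only if $G/\epsilon=\Omega(\sqrt{\log T})$.

## 5 A Hard Instance with Bounded Gradients

We outline the construction here and give the proofs in Appendix B.

**Rewarding progress.** A chain reveals $Q$ coordinates one at a time. The function $\min_s\{ts+\|x_{>s}\|\}$ rewards progress at rate $t$ and is $1$-Lipschitz. Its minimizers can tie across about $\log Q$ scales, however, and its slope then falls to about $1/\sqrt{\log Q}$.

**Stacking rates.** We integrate such functions over a range of rates of logarithmic length $M$. This raises the slope to about $M/\sqrt{\log Q}$ and multiplies the gap by $e^M$. Choosing $M\approx(\epsilon/G)\sqrt{\log Q}$ produces the exponent in Theorem 4.3.

**Restoring the gradient bound.** The integral is only $M$-Lipschitz, so we replace it by a Lipschitz envelope. The main step is to show that this envelope creates no new flat points. Finally, a hidden key in the bottom segment makes each link cost $\Omega(d^{\mathrm{ZO}})$ probes.

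## 6 Conclusion

Going a large constant factor below the representation floor costs almost as much as having no first-order clients. Loss values give a real saving, and we determined its order in the exponent. Our constants are far from practical. We leave open the lower bound in the window $G/C<\epsilon\le2G$, the low-dimensional case, and the exact rate with noisy replies.

## Appendix A: Upper Bound

In the appendices, $c$ and $C$ are positive absolute constants that may change from line to line. Inequalities between vectors are coordinatewise.

### A.1 Above the Floor

If $\epsilon>2G$, the function $F(w)+(\epsilon-G)\|w\|$ is coercive, because $f$ is bounded below and $f-F$ is $G$-Lipschitz. At a minimizer, $\|\nabla F\|\le\epsilon-G$, so $\|\nabla f\|\le\epsilon$. This proves part 1.

### A.2 Analysis of Algorithm 1

In the units of Section 3, the gap is at most $8T$ and $f-F$ is $\Lambda$-Lipschitz with $\Lambda=4G/\epsilon\ge2$. Let $K$ be the least integer with $2^{K-1}>8T$. Run $\mathrm{Descend}(K,0)$ with
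$$b=\frac1{256\Lambda},\qquad\alpha=\frac{b}{7\sqrt K}.$$

**Lemma A.1 (Potential bound).** Suppose a call at level $k\le K$ starts at $w$ and returns $(w^+,e,\gamma)$ after $\nu$ gradient steps. Put $v=(w^+-w)/2^k$ and $\xi=(v,e,\gamma)$. Then
$$f(w)-f(w^+)\ge2^k(1-e/4),\qquad\gamma=\Big(\frac{1+\alpha}2\Big)^k\nu,\qquad\|\xi\|^2+\gamma\le3+\frac kK.$$

*Proof.* The first two claims follow by induction from the return values. The third holds with equality at level $0$. For the induction step, note that every subcall has $\|\xi\|\le2$.

If the jump is accepted, $(v,e)$ differs from $(v_1,e_1)$ by at most $\gamma_1(b/2+1/32)\le\gamma_1/20\le1/10$. Its squared norm therefore grows by at most $\gamma_1/4$. Since $\gamma\le3\gamma_1/4$, the potential $\|\xi\|^2+\gamma$ does not increase.

Suppose the jump is rejected. If $w_2$ lies outside the ball of Step 2, then $\|v_2-v_1\|>b\gamma_1$. If it lies inside, then $F(y)\le F(w_2)$, and so
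$$f(y)\le f(w_2)+2\Lambda b\gamma_1D=f(w_2)+\gamma_1D/128.$$
Rejection then gives $D(1-e_2/4)<D(1-e_1/4-\gamma_1/128)$, that is, $e_2-e_1>\gamma_1/32\ge b\gamma_1$. In both cases, with $\bar\gamma=(\gamma_1+\gamma_2)/2$,
$$\|\xi_1-\xi_2\|^2\ge b^2\gamma_1^2+(\gamma_1-\gamma_2)^2\ge\tfrac45b^2\bar\gamma^2.$$
The new $\xi$ is $(\xi_1+\xi_2)/2$ with its last entry multiplied by $1+\alpha$. That multiplication adds at most $6\alpha\bar\gamma$ to the potential. By the parallelogram law, the new potential exceeds the mean of the two old ones by at most
$$6\alpha\bar\gamma-b^2\bar\gamma^2/5\le45\alpha^2/b^2\le1/K.\qquad\square$$

**Proof of part 2.** A completed level-$K$ call would lower $f$ by at least $2^{K-1}>8T$, which is impossible. So the algorithm halts, and it does so at an $\epsilon$-stationary point.

Apart from the last gradient estimate, all estimates belong to maximal completed calls, at most one for each level $k<K$. By Lemma A.1, each such call makes at most $2(2/(1+\alpha))^k$ estimates. The total is at most $\bar\nu=7\cdot2^K(1+\alpha)^{-K}$.

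At level $k$, at most $\min\{\bar\nu,2^{K-k}\}\le\sqrt{\bar\nu2^{K-k}}$ calls are started. Hence there are at most $4\sqrt{\bar\nu2^K}$ loss comparisons. The total number of probes is at most $C(1+d^{\mathrm{ZO}})2^K(1+\alpha)^{-K/2}$. Finally, $2^K\le32T$ and $\alpha K\ge c(\epsilon/G)\sqrt{\log T}$. $\square$

## Appendix B: Lower Bound

Fix an integer $Q\ge1$ and numbers $\sigma\in(0,1]$ and $M\ge1$.

### B.1 The Layered Reward

For $x\in\mathbb R^Q$ and $s\in\{0,\dots,Q\}$, let $x_{>s}$ be $x$ with its first $s$ coordinates set to zero. Put $R_s(x)=\|x_{>s}\|$ and define
$$g_t(x)=\min_s\{t\sigma^2s+R_s(x)\},\qquad g(x)=\int_1^{e^M}g_t(x)\,\frac{dt}t.$$
The function $g$ is continuous, even in each coordinate, and nondecreasing in each $|x_j|$. Taking $s=Q$ shows that $g_t\le t\sigma^2Q$ and $0\le g\le e^M\sigma^2Q$.

For $y\ge0$, let $s(t)$ be the smallest minimizer in $g_t(y)$. With the convention $0/0=0$, set
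$$V_t=\frac{y_{>s(t)}}{R_{s(t)}(y)},\qquad V(y)=\int_1^{e^M}V_t\,\frac{dt}t.$$
The next lemma bounds how fast $g$ can decrease, with an error that does not depend on $M$.

**Lemma B.1 (Decrease bound).** For every $y\ge0$ there is $W\ge0$ with $\|W\|\le16\|V(y)\|$ such that, for all $z\ge0$,
$$g(y)-g(z)\le\langle W,(y-z)_+\rangle+9\|(y-z)_+\|.$$

*Proof.* Write $R_s=R_s(y)$, and let $\hat s(t)$ be the least index with $R_{\hat s(t)}\le4R_{s(t)}$. Put $W_t=4y_{>\hat s(t)}/R_{s(t)}$ and $W=\int W_t\,dt/t$. Since $\langle y_{>s},y_{>s'}\rangle=\min(R_s,R_{s'})^2$, we have $\langle W_t,W_{t'}\rangle\le256\langle V_t,V_{t'}\rangle$. Hence $\|W\|\le16\|V(y)\|$.

By monotonicity we may assume $z=y-a$ with $0\le a\le y$ and $\lambda=\|a\|>0$. The drop $\delta_s=R_s-R_s(z)$ satisfies
$$\delta_s\le\min(\lambda,R_s),\qquad\delta_s\le\langle a,y_{>s}\rangle/R_s,$$
where the second bound is convexity of the norm.

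Let $s'(t)$ be the smallest minimizer in $g_t(z)$, and let $E_t(j)=t\sigma^2j+R_j-g_t(y)\ge0$. Then
$$\kappa_t:=g_t(y)-g_t(z)=\delta_{s'(t)}-E_t(s'(t)).$$
Only values of $t$ with $\kappa_t>0$ matter. For these, both $\kappa_t$ and $E_t(s'(t))$ are at most $\min(\lambda,R_{s'(t)})$. Abbreviating $s=s(t)$ and $s'=s'(t)$, we distinguish four cases.

*(a) $R_s/4\le R_{s'}\le4R_s$.* Here $\kappa_t\le\delta_{s'}\le\langle a,W_t\rangle$.

*(b) $R_{s'}<R_s/4$.* Group these $t$ by the value $\omega\in\{2^i\lambda:i\in\mathbb Z\}$ with $R_{s'}\in[\omega/2,\omega)$. Take $t_1<t_2$ in one group, and put $i=s(t_1)$ and $j=s'(t_2)$. From $E_{t_1}(j)\ge0$ we get $t_1\sigma^2(j-i)\ge R_i-R_j\ge\omega$. Therefore
$$\min(\lambda,\omega)\ge E_{t_2}(j)\ge t_2\sigma^2(j-i)-(R_i-R_j)\ge(t_2/t_1-1)\,\omega.$$
The group has $dt/t$-measure at most $\min(\lambda,\omega)/\omega$, so it contributes at most $\min(\lambda,\omega)^2/\omega$ to $\int\kappa_t\,dt/t$. The sum over $\omega$ is $3\lambda$.

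*(c) $R_{s'}>4R_s$ and $R_{s'}\ge4\lambda$.* Group by $\omega\in\{4\lambda,8\lambda,\dots\}$ with $R_{s'}\in[\omega,2\omega)$. Take $t_1<t_2$ in one group, and put $i=s(t_2)$ and $j=s'(t_1)$. Then $R_j-R_i\ge\omega/2$, and $E_{t_2}(j)\ge0$ gives $t_2\sigma^2(i-j)\le R_j-R_i$. Therefore
$$\lambda\ge E_{t_1}(j)\ge(R_j-R_i)(1-t_1/t_2).$$
So $1-t_1/t_2\le2\lambda/\omega\le1/2$, and $\log(t_2/t_1)\le4\lambda/\omega$. These groups contribute at most $\sum_\omega4\lambda^2/\omega=2\lambda$.

*(d) $4R_s<R_{s'}<4\lambda$.* Let $s_*$ be the least index with $R_{s_*}<4\lambda$. Then $s_*\le s'<s$ and $R_{s'}(z)\ge R_s(z)$, so
$$\kappa_t\le\delta_s+t\sigma^2(s-s_*)\le\langle a,W_t\rangle+t\sigma^2(s-s_*).$$
The concave function $t\mapsto g_t(y)-t\sigma^2s_*$ vanishes at $0$, is at most $R_{s_*}$, and has derivative $\sigma^2(s(t)-s_*)$ almost everywhere. Hence $\int_0^\infty\sigma^2(s(t)-s_*)_+\,dt\le4\lambda$.

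Adding the four cases proves the lemma. $\square$

### B.2 The Lipschitz Envelope

Set $A=4000$ and $B=20A$. Let $H(h)=\|h\|^2/2$ for $\|h\|\le A$, and $H(h)=A\|h\|-A^2/2$ otherwise. Define
$$\tilde g(x)=\min_y\{g(y)+H(x-y)\},\qquad\hat g(x)=\max_{x'}\{\tilde g(x')-\|x'-x\|^2\}.$$

**Lemma B.2 (The envelope keeps its slope).** The function $\hat g$ is $A$-Lipschitz and $2$-smooth, with values in $[0,e^M\sigma^2Q]$. For $x\ge0$, its gradient $p=\nabla\hat g(x)$ has the following properties.

1. $0\le p\le2x$, and $p_j=0$ if $x_j>2e^MQ+A$.
2. Let $c_0\in(0,1]$, and suppose at least $c_0/\sigma^2$ indices $s$ satisfy $R_s(x)\in[B/2,2B]$. Then either $\|p\|\ge3$, or
$$\langle v,p\rangle\ge\tfrac14\big(M-\log(3B/c_0)\big).$$
Here $v_j=x_j/\max(R_{j-1}(x),B/2)$ if $R_{j-1}(x)\le\bar R:=e^MQ+B$, and $v_j=0$ otherwise. This vector satisfies $\|v\|^2\le4+2M+2\log Q$.

*Proof.* **Regularity.** The range of $\hat g$ follows from that of $g$. The function $\phi=\frac12\|\cdot\|^2-\tilde g$ is a maximum of convex functions, and
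$$\hat g(x)=\|x\|^2-\min_{x'}\{\phi(x')+\tfrac12\|x'-2x\|^2\}.$$
So the maximizer is $x'=\operatorname{prox}_\phi(2x)$, and $p=2(x'-x)$. This is $2$-Lipschitz in $x$, because $2\operatorname{prox}_\phi-I$ is nonexpansive. By Danskin's theorem, $p$ is a finite convex combination of vectors $\nabla H(h)$, where $h=x'-y$ and $y$ is a minimizer in $\tilde g(x')$. In particular, $\|p\|\le A$.

Now let $x\ge0$. Evenness and uniqueness give $x'\ge0$. Clipping $y$ to the box $[0,x']$ shows that every minimizer satisfies $0\le y\le x'$. Thus $h\ge0$, $p\ge0$ and $x'\ge x$. Evenness and smoothness give $p\le2x$.

**Optimality conditions.** Fix a minimizer $y$ and freeze its indices $s(t)$. The resulting function dominates $g$ and equals it at $y$, so $y$ remains a minimizer. Let $J$ be the last index with $y_J>0$, or $0$ if there is none. For $j\le J$, the partial derivative exists and gives
$$\partial_jH(h)=V_j(y)=\theta_jy_j,\qquad\theta_j=\int_1^{e^M}\frac{\mathbf 1\{s(t)<j\}}{R_{s(t)}(y)}\,\frac{dt}t.\tag{1}$$
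The $\theta_j$ are nondecreasing in $j$, and $V_j(y)=0$ for $j>J$. Hence $0\le V(y)\le\nabla H(h)$.

Since $H(h)\le e^MQ$, we have $\|h\|\le e^MQ+A$. If $x_j>2e^MQ+A$, then $y_j>e^MQ\ge R_{s(t)}(y)$ for all $t$. So $s(t)\ge j$ throughout, and (1) gives $\partial_jH(h)=0$. This proves item 1.

For item 2, call a term of the convex combination *long* if $\|h\|>4A$, and *short* otherwise. One of the two types has total weight at least $1/2$.

**Long terms.** Let $y'$ be the minimizer in the combination with the smallest $\lambda'=\|x'-y'\|$. Apply Lemma B.1 at $y'$ to obtain $W\ge0$ with $\|W\|\le16A$. Let $Y=x'_{>s}/(8\lambda')$, where $s$ is the least index with $R_s(x')\le8\lambda'$, and let $Y=0$ if $\lambda'=0$. We claim that every long $h=x'-y$, with $\lambda=\|h\|$, satisfies
$$\langle h,\;W/A+Y\rangle\ge\lambda/32.\tag{2}$$

Note that $g(y')-g(y)=H(h)-H(x'-y')\ge0$. Let $I=\{j:h_j\le y_j\}$.

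- If $\lambda\ge4\lambda'$, put $z=y$. Then $g(y')-g(z)\ge A\lambda-A^2/2-A\lambda'\ge A\lambda/2$.
- If $\|h_I\|\ge\lambda/2$, put $z=y-h_I\ge0$. Concavity of the square root gives $R_s(z)\le R_s(y)-\langle h_I,y_{>s}\rangle/(2R_s(y))$. With (1), this yields
$$g(y')-g(z)\ge\tfrac12\langle h_I,V(y)\rangle=A\|h_I\|^2/(2\lambda)\ge A\lambda/8.$$

In both cases $(y'-z)_+\le2h$. Lemma B.1 then gives $A\lambda/8\le2\langle W,h\rangle+18\lambda$, which implies (2).

It remains to treat $\lambda<4\lambda'$ and $\|h_{I^c}\|^2>3\lambda^2/4$. Let $j_0=\min I^c$. We have $h_j\ge y_j$ for all $j\ge j_0$. This is clear if $y_j=0$. If $y_j>0$, then (1) applies at $j_0$ and at $j$, and gives $\theta_j\ge\theta_{j_0}>A/\lambda$, hence $h_j>y_j$. It follows that $R_{j_0-1}(x')\le2\lambda<8\lambda'$. Since $x'\ge h$, we obtain $\langle h,Y\rangle\ge\|h_{I^c}\|^2/(8\lambda')\ge3\lambda/32$. This proves (2).

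The test vector $W/A+Y$ is nonnegative and has norm at most $17$. If the long terms have weight at least $1/2$, then $\|p\|\ge A/(2\cdot32\cdot17)\ge3$.

**Short terms.** For a short term, $\|x-y\|\le5A=B/4$. The indices with $R_s(x)\in[B/2,2B]$ form an interval $[s_1,s_2]$. For $t>3B/c_0$ and $s>s_2$,
$$t\sigma^2(s-s_1)\ge tc_0>3B\ge R_{s_1}(y).$$
Hence the index $s=s(t)$ chosen at $y$ is at most $s_2$, and $B/2\le R_s(x)\le\bar R$. For this $s$ we have $v\ge x_{>s}/R_s(x)$, and the angle between $x_{>s}$ and $y_{>s}$ is at most $30^\circ$. Thus $\langle v,V_t\rangle\ge1/2$. Integrating over $t$,
$$\langle v,\nabla H(h)\rangle\ge\langle v,V(y)\rangle\ge\tfrac12\big(M-\log(3B/c_0)\big).$$
If the short terms have weight at least $1/2$, this proves the second alternative. Finally,
$$\|v\|^2\le\int_0^{\bar R^2}\frac{da}{\max(a,B^2/4)}\le4+2M+2\log Q.\qquad\square$$

### B.3 The Chain and Its Keys

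Fix a smooth nondecreasing $\Psi$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(a)=1/(1+e^{-a})$ and $\tau=\sigma/(16Q)$. Let $\psi$ vanish on $(-\infty,\tau]$, with $\psi'$ rising linearly to $1$ at $2\tau$ and equal to $1$ afterwards.

For $x\in\mathbb R^Q$, put $\bar x=(\psi(x_j))_j$, $r_j=R_{j-1}(\bar x)$ and $x_0=\sigma$. For $u\in\mathbb R^m$ and unit *keys* $k_1,\dots,k_Q\in\mathbb R^m$, define
$$\ell_j=\frac{\langle k_j,u\rangle}{\sqrt{\sigma^2+\|u\|^2}},\qquad O_j=\Psi\Big(\frac{4r_j}{\sigma}\Big),\qquad\Gamma_j=1-\Psi\Big(\frac{r_j}{2B}\Big),$$
$$\Xi_j=O_j\big(3+\Phi(x_j/\sigma)\big)+(1-O_j)\big(1+\ell_j+\Psi(2\ell_j)\Phi(x_j/\sigma)\big),$$
$$S(x,u)=\sigma^2\sum_{j=1}^Q\Psi(x_{j-1}/\sigma)\,\Gamma_j\,\Xi_j.$$
We call the $j$th summand *link $j$*. Let $\mathcal K=\{(x,u):x\ge-\sigma,\ \|u\|\le2\sigma\}$ and $P=\sqrt{1+\operatorname{dist}((x,u),\mathcal K)^2}$. For a small absolute constant $\eta>0$, set
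$$f_0(x,u)=P(x,u)-\hat g(\bar x)-\eta S(x,u).$$

**Lemma B.3 (Hard chain).** For a large enough absolute constant $C$, if $M\ge C(1+\sigma\sqrt{\log Q})$, the following hold for all keys.

1. $f_0$ is $C$-Lipschitz and $C$-smooth, and $f_0(0)-\inf f_0\le2e^M\sigma^2Q$.
2. $\|\nabla f_0\|\ge\sigma_0:=\eta\sigma/400$ whenever $x_Q<\sigma$.
3. $\langle\nabla_xf_0,x\rangle\ge-Ce^MQ^2$ everywhere.
4. Suppose $|x_i|<\tau$ for all $i>j$. Near this $x$, links beyond $j+1$ vanish and $f_0$ does not depend on $x_i$ for $i>j+1$. If also $\ell_{j+1}\le1/4$, then for this $u$ it does not depend on $x_{j+1}$ either.

*Proof.* **Item 1.** The function $P$ is $1$-Lipschitz and $1$-smooth. The function $\hat g(\bar x)$ is $A$-Lipschitz. It is $3$-smooth, because $p_j\le2\bar x_j\le\tau$ wherever $\psi''(x_j)=1/\tau$.

Call $j$ *active* if $x_{j-1}\ge\sigma/2$ and $r_j\le2B$. Inactive links vanish nearby. For an active $j>1$ we have $\bar x_{j-1}>\sigma/4$, so at most $1+64B^2/\sigma^2$ indices are active.

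First replace each $\Xi_j$ by $3+\Phi(x_j/\sigma)$. A link is then the product of $\Gamma_j$ and a function of $(x_{j-1},x_j)$. The first factor has bounded first and second derivatives. The second has value $O(\sigma^2)$, gradient $O(\sigma)$ and Hessian $O(1)$. Each coordinate occurs in at most two such factors. The product rule and Cauchy–Schwarz over the $O(\sigma^{-2})$ active links show that the sum has gradient and Hessian $O(1)$.

The remaining part of link $j$ carries the factor $\Psi(x_{j-1}/\sigma)(1-O_j)$. At most one index satisfies both $x_{j-1}\ge\sigma/2$ and $r_j\le\sigma/4$. Its term has gradient $O(\sigma)$ and Hessian $O(1)$, and it is the only term that depends on $u$. The gap bound follows from $0\le S\le4\sigma^2Q$.

**Signs.** Write $\nabla_xS=S^+-S^-$, where $-S^-$ collects the derivatives of the $\Gamma_j$. Both vectors are nonnegative. For $S^+$, this uses that $\Xi_j\ge0$ is nondecreasing in $O_j$. The vector $S^-$ is supported on $\{i:r_i\le2B\}$, has bounded norm, and satisfies
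$$S^-_i\le C\sigma^2n_Z\,\bar x_i,\qquad n_Z:=\#\{j:r_j\in[B/2,2B]\}.$$
Choose $\eta\le1/4$ so that $\eta\|S^-\|\le1$ and $\eta\|\nabla_uS\|\le\sigma/10$. Choose $c_0\in(0,1]$ so that $\sigma^2n_Z<c_0$ implies $S^-\le\bar x/40$. Since $\nabla_xP\le0$, with $p=\nabla\hat g(\bar x)$ we have
$$-\partial_if_0\ge\psi'(x_i)p_i+\eta S_i^+-\eta S_i^-.\tag{3}$$

**Item 2.** Suppose first that $\operatorname{dist}((x,u),\mathcal K)\ge\sigma$. Differentiate along the outward unit normal. The term $P$ contributes at least $\sigma/\sqrt2$. The other terms contribute nonnegatively on the negative $x$-coordinates, and at least $-\sigma/10$ on $u$. So $\|\nabla f_0\|\ge\sigma/2$. From now on, assume $x\ge-2\sigma$ and $\|u\|\le3\sigma$.

*Dense case: $\sigma^2n_Z\ge c_0$.* Wherever $\psi'(x_i)<1$ we have $p_i\le\tau$. Replacing $\psi'(x_i)p_i$ by $p_i$ in (3) therefore changes the vector by at most $Q\tau\le1$ in $\ell_1$ norm. Apply Lemma B.2 at $\bar x$. If $\|p\|\ge3$, testing (3) against $p/\|p\|$ gives $\|\nabla f_0\|\ge1$. Otherwise test against $v$. Its entries lie in $[0,1]$, and its restriction to the support of $S^-$ has norm at most $4$. Hence
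$$\|\nabla f_0\|\ge\frac{\frac14(M-\log(3B/c_0))-5}{\sqrt{4+2M+2\log Q}}\ge\sigma,$$
by the hypothesis on $M$.

*Sparse case: $\sigma^2n_Z<c_0$.* Let $j-1$ be the last index with $x_{j-1}\ge\sigma$, so that $1\le j\le Q$. From index $j$ onward, $r_i^2$ decreases to zero in steps of at most $\sigma^2$. If $r_j>B$, at least $\sigma^{-2}$ of the $r_i$ would lie in $[B/2,B]$, a contradiction. Thus $\Gamma_j=1$.

Since $\Phi'\ge1/10$ on $[-2,1]$,
$$S_j^+\ge\frac\sigma{10}\big(O_j+(1-O_j)\Psi(2\ell_j)\big).$$
If $O_j\ge1/2$ or $\ell_j\ge1/2$, then (3) gives $-\partial_jf_0\ge\eta\sigma/40$.

Otherwise link $j$ is the only link that depends on $u$. With $\hat u=u/\sqrt{\sigma^2+\|u\|^2}$,
$$-\nabla_uf_0=a(k_j-\ell_j\hat u)-a'u,$$
where $a\ge\eta\sigma/8$ and $a'\ge0$, and $a'=0$ if $\|u\|\le2\sigma$. Note that $\|\hat u\|^2\le9/10$.

- If $\|u\|\le2\sigma$, this vector has norm at least $a/10$.
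- If $\|u\|>2\sigma$, then $\varphi=\langle k_j,u\rangle/\|u\|<3/5$. The inner product with $k_j-u/\|u\|$ is at least $a(1-\varphi)(1+\ell_j\|\hat u\|)\ge a/25$, so the norm is at least $a/50$.

This proves item 2.

**Items 3 and 4.** If $x_i\le0$, then $\partial_if_0\le0$ by (3). If $x_i\ge Ce^MQ$, then $\partial_if_0=0$, by Lemma B.2 and the gates $\Gamma_j$. Each remaining coordinate contributes at least $-Ce^MQ$, which proves item 3. Item 4 follows from the flat regions of $\psi$, $\Psi$ and $P$, since $r_{j+1}=0$ and hence $O_{j+1}=0$. $\square$

### B.4 Randomized Algorithms

Let $m=\max(d^{\mathrm{ZO}},1)$. The variable $u$ is the bottom segment, or one top coordinate if $d^{\mathrm{ZO}}=0$. Let $z\in\mathbb R^{d'}$ be the remaining top coordinates. Draw the keys independently and uniformly from the sphere. Independently, draw a uniform matrix $U\in\mathbb R^{d'\times Q}$ with orthonormal columns $U_i$. Set
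$$\pi(z)=\frac z{\sqrt{1+\|z\|^2/\rho^2}},\qquad f_1(u,z)=f_0(U^\top\pi(z),u)+\frac{\sigma_0}6\sqrt{\rho^2+\|z\|^2},$$
where $\rho=Ce^MQ^2/\sigma$ for a large constant $C$. Write $x=U^\top\pi(z)$.

The function $f_1$ is $C_1$-Lipschitz and $C_1$-smooth for an absolute $C_1$, and its gap is at most $2e^M\sigma^2Q$. Moreover,
$$x_Q<\sigma\quad\Longrightarrow\quad\|\nabla f_1\|\ge\sigma_0/12.\tag{4}$$
To see this for $\|z\|\le\rho$, note that the Jacobian of $\pi$ has singular values at least $1/3$, while the added term has gradient at most $\sigma_0/6$. For $\|z\|>\rho$, the added term has radial derivative at least $\sigma_0/(6\sqrt2)$. By item 3 of Lemma B.3, the first term has radial derivative at least $-Ce^MQ^2/\rho$, which is negligible by the choice of $\rho$.

**Lemma B.4 (Probe lower bound).** Suppose $d'\ge Q+C\rho^2\tau^{-2}\log(2mQ)$. An algorithm that makes fewer than $Qm/256$ probes of $f_1$ outputs a point with $x_Q<\sigma$ with probability at least $1/2$.

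*Proof.* Fix the algorithm's random seed. We compare the true oracle with a simulated one that keeps a *stage* $j$, initially $0$, and stops at stage $Q$. At stage $j$, the simulation deletes all links beyond $j+1$ and answers as follows.

- If $\ell_{j+1}\le1/4$, it answers from the function with $x_i$ set to $0$ for $i>j$.
- Otherwise it answers from the function with $x_i$ set to $0$ for $i>j+1$, and advances to stage $j+1$.

By item 4 of Lemma B.3, the two oracles agree as long as every probe made at stage $j$ has $|x_i|<\tau$ for all $i>j$.

In the simulation, the event that a given probe is made at stage $j$, and that probe itself, are determined by the keys and $U_1,\dots,U_j$. Conditionally on these, each later $U_i$ is uniform on a sphere in at least $d'-Q$ dimensions. Since $\|\pi(z)\|\le\rho$, the chance that $|x_i|\ge\tau$ is at most $2\exp(-(d'-Q)\tau^2/(2\rho^2))$. Take a union bound over stages, columns, probes and the output. With probability at least $5/6$, no such event occurs.

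Call a stage *quick* if it ends within $q=\lfloor m/64\rfloor$ probes. If $q=0$, no stage is quick. Otherwise $u$ is the bottom segment. At the start of stage $j$, the key $k_{j+1}$ is independent of the past and of $U$. Until the stage ends, the replies depend on it only through $\langle k_{j+1},u\rangle$.

By rotation invariance, the projection of a uniform unit vector on the span of $q$ adaptively chosen measurement directions has expected squared norm at most $q/m$. A quick stage needs this norm to exceed $1/4$, which has probability at most $16q/m\le1/4$.

Every other completed stage takes at least $m/64$ probes. Reaching stage $Q$ within the budget therefore requires more than $3Q/4$ quick stages. By Markov's inequality, this has probability at most $1/3$. So with probability at least $1/2$, the oracles agree, the final stage is below $Q$, and the output has $|x_Q|<\tau$. $\square$

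### B.5 Proof of Part 3 of Theorem 4.3

Let $C_0=9600\,C_1/\eta$ and assume $G\ge C_0\epsilon$. Put
$$G'=\min\{G,\,C_0\epsilon\sqrt{\log T}\},\qquad\sigma=\frac{C_0\epsilon}{G'},\qquad M=C\big(1+\sigma\sqrt{\log T}\big),$$
and define
$$f(w)=\frac{2G'^2}{C_1L}\,f_1\!\Big(\frac{Lw}{2G'}\Big).$$
This function is $G$-Lipschitz and $(L/2)$-smooth. By (4), its gradient norm is at least $2\epsilon$ whenever the rescaled point has $x_Q<\sigma$.

Its gap is at most $C_2e^MQ\epsilon^2/L$ for an absolute $C_2\ge1$. So we may take $Q=\lfloor Te^{-M}/C_2\rfloor$, which lies in $[1,T]$ for large $T$. The hypothesis of Lemma B.3 then holds. Since $\sigma\ge1/\sqrt{\log T}$, the dimension required by Lemma B.4 is at most $T^C\log(2+d^{\mathrm{ZO}})$.

Give the clients in $\mathcal P$ the zero function, and give every other client $\frac N{N-n}f$. Their average is $f$. Each is $L$-smooth because $n\le N/2$, and
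$$\frac1N\sum_i\|\nabla f_i-\nabla f\|^2=\frac n{N-n}\|\nabla f\|^2\le\frac n{N-n}G^2=\zeta^2.$$
The FO clients reveal nothing, and a probe of the federation is equivalent to a probe of $f_1$. By Lemma B.4, every algorithm with fewer than $Qm/256$ probes fails with probability at least $1/2$ on average over the instances, and hence on some instance.

Finally, $\sigma\sqrt{\log T}\le1+C_0(\epsilon/G)\sqrt{\log T}$. Therefore
$$\mathsf Q\ge\frac{Qm}{256}\ge c\,(1+d^{\mathrm{ZO}})\,T\exp\!\big(-C\,\tfrac\epsilon G\sqrt{\log T}\big).$$
The same function $f$ with $d^{\mathrm{ZO}}=0$ gives the lower bound in Corollary 4.4. $\square$
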